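\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}\def\F{\mathbb{F}}\def\P{\mathbb{P}}
\def\Cc{\mathcal{C}}\def\Fc{\mathcal{F}}\def\Gc{\mathcal{G}}
\def\Jc{\mathcal{J}}\def\Sc{\mathcal{S}}\def\Tc{\mathcal{T}}
\def\one{\mathbf{1}}\def\eps{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent\textsc{Step} #1.}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent\textbf{#1.}}
\allowdisplaybreaks

\title{On the optimal stopping problem for diffusions with Borel rewards and a uniform approximation result for entrance times}
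\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the finite-horizon optimal stopping problem for a multidimensional, possibly degenerate, diffusion whose rewards are only Borel measurable. For continuous rewards, Cosso and Perelli proved that the value function at a stopping time and a random state is the essential supremum of the conditional gains. We show that for Borel rewards this essential supremum is reached, up to any $\eps>0$, by the entrance time into a single subset of time-space, the same for all initial conditions. One can take $\eps=0$ if and only if an optimal stopping time exists from every point. The set is nearly Borel. It can be chosen Borel when the transition laws have densities, but not in general. The main tool is a version of Hunt's approximation theorem for entrance times which is uniform in the starting point. It needs no reference measure, and it gives uniformly $\eps$-optimal stopping regions for arbitrary Hunt processes, also on an infinite horizon.
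\end{abstract}

\section{Introduction}

Let $W$ be an $m$-dimensional Brownian motion, and let $X^{t,x}$ solve
\begin{equation}\label{SDE}
\begin{cases}
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s, & s\in[t,T],\\
X_t=x\in\R^d,
\end{cases}
\end{equation}
where $b$ and $\sigma$ are Lipschitz in space. Stopping at $\tau$ yields the gain
\[
J(t,x,\tau)=\E\bigg[\int_t^\tau f(s,X^{t,x}_s)\,ds+g(\tau,X^{t,x}_\tau)\bigg].
\]
Write $v(t,x)$ for its supremum over the stopping times of the Brownian filtration, and $\tilde v(t,x)$ for its supremum over those which use only the increments of $W$ after $t$. When the process starts at a stopping time $\theta$ from an $\Fc_\theta$-measurable state $\xi$, write $\Jc(\theta,\xi,\tau)$ for the gain conditional on $\Fc_\theta$. The main theorem of Cosso and Perelli \cite[Theorem 2.1]{CP} is the equality
\begin{equation}\label{KeyIntro}
\tilde v(\theta,\xi)=\esssup_{\theta\le\tau\le T}\Jc(\theta,\xi,\tau),\qquad\P\text{-a.s.},
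\end{equation}
for $f$ continuous in $x$ and $g=g(x)$ continuous. In that case the supremum is attained at the entrance time of $(s,X_s)$ into the contact set $\{v=g\}$. One set thus solves the problem for all initial conditions.

Without continuity the contact set is of no use, and neither is its usual substitute $\{g\ge v-\eps\}$. For example, let $X$ be a real Brownian motion, $f=0$ and $g=\one_\Q(x)$. Then $v=1$ before $T$, while both sets are entered immediately, so that the gain is $0$ from every irrational point. We prove that a suitable set nevertheless exists. Our main result (Theorem \ref{T:Main}) states that, for all Borel $f,g$ of polynomial growth and all $\eps>0$, there is a set $D_\eps\subset[0,T]\times\R^d$ whose entrance time satisfies
\begin{equation}\label{MainIntro}
\tilde v(\theta,\xi)=\esssup_{\theta\le\tau\le T}\Jc(\theta,\xi,\tau)\ \le\ \Jc\big(\theta,\xi,\tau^{\theta,\xi}_{D_\eps}\big)+\eps,\qquad\P\text{-a.s., for every }(\theta,\xi).
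\end{equation}
This rule uses no memory, no randomization and no knowledge of the initial condition. We then show that $\eps=0$ is possible as soon as each starting point admits some optimal stopping time (Theorem \ref{T:Optimal}). We also show that $D_\eps$, which is nearly Borel, cannot always be chosen Borel (Proposition \ref{P:Borel}).

The proof of \eqref{KeyIntro} in \cite{CP} approximates a stopping time by finite mixtures of stopping times independent of the past. For Borel rewards such mixtures may lose the whole value (Remark \ref{R:Mixtures}). We use a different approximation result (Theorem \ref{T:Approx}). For any Hunt process, any Borel set $A$ and any $\lambda<1$, there is a finely closed set $F\subset A$ such that the entrance times satisfy
\[
\E_z\big[e^{-\tau_F}\big]\ \ge\ \lambda\,\E_z\big[e^{-\tau_A}\big]\qquad\text{for every starting point }z.
\]
In Hunt's classical theorem the approximating sets depend on the initial law. Our result leads to a version of \eqref{MainIntro} for all Hunt processes (Theorem \ref{T:Hunt}), which allows jumps and an infinite horizon.

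Let us separate what is new from what is known. For measurable rewards, equality \eqref{KeyIntro} by itself and the dynamic programming principle belong to the general theory of the r\'eduite; see Mertens \cite{Mertens}, El Karoui \cite{EK}, El Karoui, Lepeltier and Millet \cite{ELM}, and El Karoui and Tan \cite{ET}. The nearly optimal rules which this theory provides, by section or selection theorems, depend on the starting point and on the past. The set $\{g\ge v-\eps\}$ works when the reward is upper semicontinuous from the right along paths \cite{EK,Shiryaev}. For Borel rewards, the closest results we know concern one initial condition at a time. Fitzsimmons \cite{Fitzsimmons} represents stopping distributions, for a given initial law, as mixtures of hitting distributions. Hansen and Netuka \cite[Corollary 1.3]{HN} show, for Hunt processes associated with balayage spaces, that the value at a point is the supremum of the gains of the exit times from its neighbourhoods. Sokolov \cite{Sokolov}, again for a given initial law, approximates stopping distributions weakly by means of Markovian stopping intensities. To our knowledge, the existence of a single region for all initial conditions is new, as is Theorem \ref{T:Approx}. Our results are counterparts of those of Ornstein \cite{Ornstein} on stationary strategies in countable state spaces. They do not follow from a general principle, since uniformly good stationary strategies need not exist in Borel gambling problems \cite{BR}.

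Section \ref{S:Problem} contains the results for diffusions. They rely on Section \ref{S:Approx}, which treats Hunt processes and can be read independently.

\section{The optimal stopping problem}\label{S:Problem}

\noindent\textbf{Probabilistic framework and notations.} The Brownian motion $W$ is defined on a complete probability space $(\Omega,\Fc,\P)$. Its augmented filtration is $\F=(\Fc_s)_{s\in[0,T]}$, and that of $(W_s-W_t)_{s\in[t,T]}$ is $\F^t$. For an $\F$-stopping time $\theta\le T$, the class $\Tc_{\theta,T}$ consists of the $\F$-stopping times with values in $[\theta,T]$. The class $\tilde\Tc_{t,T}$ consists of the $\F^t$-stopping times with values in $[t,T]$. We put $E=[0,T]\times\R^d$ and $E_T=\{T\}\times\R^d$. Throughout this section we assume the following.

\vspace{2mm}
\noindent\textbf{Assumption (A).} \emph{The functions $b,\sigma,f,g\colon E\to\R^d,\R^{d\times m},\R,\R$ are Borel, and there are $K,\kappa\ge0$ such that, for all $t,x,y$,}
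\begin{gather*}
|b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\le K|x-y|,\qquad |b(t,0)|+|\sigma(t,0)|\le K,\\
|f(t,x)|+|g(t,x)|\le K(1+|x|^\kappa).
\end{gather*}
This is the assumption of \cite{CP} with all continuity of $f$ and $g$ removed, and with $g$ allowed to depend on time.

\head{State process} An \emph{initial condition} is a pair $(\theta,\xi)$, where $\theta\in\Tc_{0,T}$ and $\xi$ is an $\Fc_\theta$-measurable random vector in $\R^d$. Let $X^{\theta,\xi}$ solve \eqref{SDE} on $[\theta,T]$ with $X_\theta=\xi$, and set $\bar X^{\theta,\xi}_s=(s,X^{\theta,\xi}_s)$. We use three standard facts: the flow property, the strong Markov property with respect to $\F$, and the bound $\E[\sup_s|X^{t,x}_s|^r]\le C_r(1+|x|^r)$ for $r>0$.

In the language of Section \ref{S:Approx}, the time-space process frozen at $T$ is a Hunt process on $E$, and
\begin{equation}\label{Realization}
Y_r=\bar X^{\theta,\xi}_{(\theta+r)\wedge T},\qquad \Gc_r=\Fc_{(\theta+r)\wedge T},\qquad r\ge0,
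\end{equation}
is a realization of it. A set $D\subset E$ is \emph{nearly Borel} if, for every initial law, there are Borel sets $D'\subset D\subset D''$ such that almost surely the process never visits $D''\setminus D'$. These sets form a $\sigma$-algebra of universally measurable sets. For a nearly Borel set $D\supset E_T$, let
\[
\tau_D^{\theta,\xi}=\inf\big\{s\in[\theta,T]:\bar X_s^{\theta,\xi}\in D\big\}.
\]
By the d\'ebut theorem, $\tau_D^{\theta,\xi}\in\Tc_{\theta,T}$ and $\tau_D^{t,x}\in\tilde\Tc_{t,T}$.

\begin{Definition}
A \emph{stopping region} is a nearly Borel set $D\supset E_T$ such that $\tau_D^{t,x}>t$ a.s. for every $(t,x)\notin D$.
\end{Definition}

\noindent In other words, $D$ is finely closed. At the entrance time into a stopping region the process is a.s. in the region; see (H1) in Section \ref{S:Approx}.

\head{Optimization functional and value function} With $J$ as in the introduction, define
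\[
v(t,x)=\sup_{\tau\in\Tc_{t,T}}J(t,x,\tau),\qquad \tilde v(t,x)=\sup_{\tau\in\tilde\Tc_{t,T}}J(t,x,\tau),\qquad p(t,x)=J(t,x,T).
\]
The function $p$ is Borel and has polynomial growth. Also $p\le\tilde v\le v$, and $p=g$ on $E_T$. For $\tau\in\Tc_{\theta,T}$, let
\[
\Jc(\theta,\xi,\tau)=\E\bigg[\int_\theta^\tau f(\bar X_s^{\theta,\xi})\,ds+g(\bar X_\tau^{\theta,\xi})\,\bigg|\,\Fc_\theta\bigg].
\]
This is well defined by localization on the events $\{|\xi|\le n\}\in\Fc_\theta$.

\begin{Theorem}\label{T:Main}
The functions $v$ and $\tilde v$ coincide, are nearly Borel, and have polynomial growth. For every $\eps\in(0,1)$ there is a stopping region $D_\eps$ such that, for every initial condition $(\theta,\xi)$, $\P$-a.s.,
\begin{equation}\label{Main}
\tilde v(\theta,\xi)=\esssup_{\tau\in\Tc_{\theta,T}}\Jc(\theta,\xi,\tau)\ \le\ \Jc\big(\theta,\xi,\tau_{D_\eps}^{\theta,\xi}\big)+\eps\min\big\{1,(\tilde v-p)(\theta,\xi)\big\}.
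\end{equation}
\end{Theorem}

\begin{proof}
The proof has three steps.

\step1 \emph{Reduction to a nonnegative terminal reward.} Let $\tau\in\Tc_{\theta,T}$. The strong Markov property at $\theta$ and at $\tau$ gives
\begin{equation}\label{pMart}
p(\theta,\xi)=\Jc(\theta,\xi,T)=\E\bigg[\int_\theta^\tau f(\bar X_s^{\theta,\xi})\,ds+p(\bar X_\tau^{\theta,\xi})\,\bigg|\,\Fc_\theta\bigg].
\end{equation}
Hence
\begin{equation}\label{Reduction}
\Jc(\theta,\xi,\tau)=p(\theta,\xi)+\E\big[(g-p)(\bar X_\tau^{\theta,\xi})\,\big|\,\Fc_\theta\big].
\end{equation}
Put $h=(g-p)^+$. This Borel function vanishes on $E_T$, and $\E[\sup_sh(\bar X^{t,x}_s)]\le C(1+|x|^\kappa)$. Let $w=Rh$ be its r\'eduite, defined in Lemma \ref{L:Reduite}. It is nearly Borel. By Theorem \ref{T:Hunt}-i), it has polynomial growth and vanishes on $E_T$.

\step2 \emph{Upper bound.} The time $\tau-\theta$ is a stopping time of the realization \eqref{Realization}. Since $g-p\le w$ and $w$ satisfies the supermartingale inequality \eqref{Super}, formula \eqref{Reduction} yields
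\begin{equation}\label{Upper}
\Jc(\theta,\xi,\tau)\le(p+w)(\theta,\xi).
\end{equation}

\step3 \emph{Lower bound.} Let $D\subset\{h>0\}$ be the set given by Theorem \ref{T:Hunt}-iii). Then $D_\eps=D\cup E_T$ is a stopping region. We have $g-p=h$ on $D$ and $g-p=0$ on $E_T$, and the process never leaves $E_T$. By \eqref{Reduction} and the strong Markov property,
\begin{equation}\label{Lower}
\Jc\big(\theta,\xi,\tau_{D_\eps}^{\theta,\xi}\big)=(p+H_Dh)(\theta,\xi)\ge\big(p+w-\eps\min\{1,w\}\big)(\theta,\xi),
\end{equation}
where $H_Dh$ is the expected value of $h$ at the entrance into $D$, as in Section \ref{S:Approx}.

Take $(\theta,\xi)=(t,x)$ in \eqref{Upper} and \eqref{Lower}, and take expectations. As $\tau^{t,x}_{D_\eps}\in\tilde\Tc_{t,T}$, we get $p+w-\eps\le\tilde v\le v\le p+w$ for every $\eps$. Thus $v=\tilde v=p+w$, and \eqref{Main} follows from \eqref{Upper} and \eqref{Lower}.
\end{proof}

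\noindent We keep the notation $h=(g-p)^+$ and $w=Rh=v-p$ until the end of this section.

\begin{Remark}\label{R:Mixtures}
Let $X$ be a real Brownian motion, $f=0$, $g=\one_\Q(x)$, $0<t<T$ and $\xi=W_t$. If $\tau\in\tilde\Tc_{t,T}$, then $X^{t,\xi}_\tau=W_t+(W_\tau-W_t)$ has a density, by independence. So every stopping time $\sum_i\tau_i\one_{A_i}$, with $\tau_i\in\tilde\Tc_{t,T}$ and $(A_i)$ a countable partition, has gain $0$, whereas $\tilde v(t,\xi)=1$. The mixtures of \cite[Theorem 3.1]{CP} therefore do not suffice for Borel rewards.
\end{Remark}

\noindent The next result shows that the measurability in Theorem \ref{T:Main} is the right one.

\begin{Proposition}\label{P:Borel}
\quad
\begin{enumerate}[\upshape i)]
\item If $X_s^{t,x}$ has a Lebesgue density for all $t<s\le T$ and all $x$, then $v$ is Borel and $D_\eps$ can be chosen Borel.
\item There are data satisfying \textup{(A)} for which no Borel set $D\supset E_T$ satisfies $J(0,x,\tau_D^{0,x})>v(0,x)-\frac12$ for all $x$.
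\end{enumerate}
\end{Proposition}

\begin{proof}
\emph{Proof of i).} Let $u$ be $1$-excessive and zero on $E_T$. Choose a Borel function $u'\ge0$ which is zero on $E_T$ and equal to $u$ Lebesgue-a.e. The resolvent then satisfies $U_\alpha u=U_\alpha u'$, so $u=\lim_nnU_{n+1}u'$ is Borel. In Section \ref{S:Approx}, the function $Rh=h\vee\widehat{Rh}$ and the set $D$ are obtained by countably many operations from Borel functions, Borel sets, and $1$-excessive functions of two kinds: $\varphi_B$ with $B\subset\{h>0\}$, and $\widehat{R\ell}$ with $0\le\ell\le h$. Both kinds vanish on $E_T$, so they are Borel.

\vspace{2mm}
\noindent\emph{Proof of ii).} Let $T=d=1$ and $b=\sigma=f=0$. Take a Borel set $A\subset(0,1)\times\R$ whose projection $A'$ on $\R$ is not Borel \cite[Theorem 14.2]{Kechris}, and let $g=\one_A+\frac12\one_{\{t=0\}}$. Then $v(0,\cdot)$ equals $1$ on $A'$ and $\frac12$ elsewhere. A set $D$ as in the statement must have $\tau_D^{0,x}=0$ exactly when $x\notin A'$. Hence $\R\setminus A'$ is the intersection over $n$ of the projections of $D\cap([0,1/n)\times\R)$, and so is analytic. By Souslin's theorem, an analytic set with analytic complement is Borel. This contradicts the choice of $A$.
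\end{proof}

\head{Optimal stopping time} Optimal stopping times need not exist, as $f=0$ and $g=t\one_{\{t<T\}}$ show. When they do exist, the contact set may still fail. For a real Brownian motion with $f=0$ and $g=\one_{\{x\ne0\}}$, the time $T$ is always optimal, but from $(0,0)$ the entrance time into $\{v=g\}$ has gain $0$. An appropriate subset of the contact set always works.

\begin{Theorem}\label{T:Optimal}
The following are equivalent.
\begin{enumerate}[\upshape i)]
\item For every $(t,x)\in E$ there is $\tau^*\in\Tc_{t,T}$ with $J(t,x,\tau^*)=v(t,x)$.
\item There is a stopping region $D^*\subset\{v=g\}$ such that $v(\theta,\xi)=\Jc(\theta,\xi,\tau_{D^*}^{\theta,\xi})$ a.s. for every initial condition $(\theta,\xi)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Only i)$\,\Rightarrow\,$ii) needs a proof. We use that every $\F$-martingale has a continuous version and that every $\F$-stopping time is predictable. We also use Mertens' decomposition \cite[Appendix I, Theorem 20]{DM}: an optional strong supermartingale of class (D) is a martingale minus a nondecreasing predictable process which starts from $0$ and need not be right-continuous.

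Given a starting point $(t,x)$, write $\bar X=\bar X^{t,x}$ and decompose $w(\bar X)=M-L$ in this way on $[t,T]$. For $\rho\in\Tc_{t,T}$, define the stopping times
\[
\zeta_\rho=\inf\{s\ge\rho:L_s>L_\rho\}\wedge T,\qquad\zeta=\zeta_t.
\]
By \eqref{Reduction}, $v(t,x)-J(t,x,\tau)=\E[L_\tau+(v-g)(\bar X_\tau)]$. Therefore
\begin{equation}\label{Criterion}
\tau\text{ is optimal}\quad\Longleftrightarrow\quad L_\tau=0\ \text{ and }\ \bar X_\tau\in\{v=g\}\quad\text{a.s.}
\end{equation}

\step1 \emph{Nearly optimal regions inside the contact set.} Recall from Lemma \ref{L:Reduite} that $w=h\vee\hat w$. Let $h'=h\one_{\{\hat w\le h\}}$. Then $\{h'>0\}\subset\{v=g\}$, and $h'=w$ on $\{v=g\}$. By i) and \eqref{Criterion}, $\E[h'(\bar X_{\tau^*})]=w(t,x)$, so $Rh'=w$. By Lemma \ref{L:Tame}, Theorem \ref{T:Hunt}-iii) applies to $h'$. Adding $E_T$ to the sets it provides, we obtain stopping regions $D_n$, $n\ge1$, with
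\begin{equation}\label{Dn}
D_n\subset\{v=g\},\qquad H_{D_n}w\ge w-1/n.
\end{equation}

\step2 \emph{There is a nearly Borel function $\delta\colon E\to[0,T]$ such that, for every starting point and every $\rho\in\Tc_{t,T}$,}
\begin{equation}\label{Delta}
\delta(\bar X_\rho)=\E[\zeta_\rho\,|\,\Fc_\rho]-\rho.
\end{equation}
Let $\iota(t,x)=t$. For $k\in\N$, the reward $kw+\iota=(kh+\iota)\vee(k\hat w+\iota)$ is covered by Lemma \ref{L:Tame}. By Theorem \ref{T:Hunt}-i), the nearly Borel function $\psi_k=R(kw+\iota)-kw$ satisfies
\[
\psi_k(\bar X_\rho)=\esssup_{\tau\in\Tc_{\rho,T}}\E\big[\tau-k(L_\tau-L_\rho)\,\big|\,\Fc_\rho\big].
\]
If $(\tau_j)$ announces $\zeta_\rho$, then $L_{\tau_j\vee\rho}=L_\rho$ and $\tau_j\vee\rho\uparrow\zeta_\rho$. Thus $\psi_k(\bar X_\rho)\ge\E[\zeta_\rho|\Fc_\rho]$. On the other hand,
\[
\tau-k(L_\tau-L_\rho)\le\sup_{s\in[\rho,T]}\big(s-k(L_s-L_\rho)\big).
\]
The right-hand side lies in $[0,T]$ and decreases to $\zeta_\rho$ as $k\to\infty$. So $\delta=\inf_k\psi_k-\iota$ satisfies \eqref{Delta}.

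Let $Q_s=\E[\zeta|\Fc_s]$, a continuous martingale with $Q_\zeta=\zeta$. We have $\zeta_\rho\ge\zeta$, with equality on $\{L_\rho=0\}\in\Fc_\rho$. By \eqref{Delta} and the optional section theorem, almost surely,
\begin{equation}\label{DeltaQ}
\delta(\bar X_s)\ge Q_s-s\quad\text{for all }s\in[t,T],\quad\text{with equality whenever }L_s=0.
\end{equation}

\step3 \emph{Definition of the region.} Put
\[
D^*=\{\delta=0\}\cup\bigcup_{n\ge1}\big(D_n\cap\{\delta\le1/n\}\big).
\]
It contains $E_T$. If $\delta(t,x)=0$, then $\zeta=t$ a.s., so \eqref{Criterion} forces $\tau^*=t$ and $v(t,x)=g(t,x)$. Hence $D^*\subset\{v=g\}$.

By \eqref{DeltaQ} and the continuity of $Q$, a path started in $\{\delta>c\}$ stays there for a positive time. So each set $\{\delta\le c\}$ is finely closed. Let $(t,x)\notin D^*$ and choose $n_0$ with $\delta(t,x)>1/n_0$. For a positive time the path avoids $\{\delta\le1/n_0\}$, as well as the finitely many finely closed sets $D_n\cap\{\delta\le1/n\}$ with $n<n_0$. During that time it avoids $D^*$. Thus $D^*$ is a stopping region.

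\step4 \emph{Optimality.} Let $\tau=\tau^{t,x}_{D^*}$. By \eqref{Criterion}, we must show that $L_\tau=0$ a.s. On $\{L_\zeta=0\}$, \eqref{DeltaQ} gives $\delta(\bar X_\zeta)=0$, so $\tau\le\zeta$ and $L_\tau=0$. It remains to prove that $\tau<\zeta$ on $\{L_\zeta>0\}$.

For rational $r\in[t,T]$, let $\rho_{n,r}=\inf\{s\ge r:\bar X_s\in D_n\}$. By \eqref{Dn},
\[
\E[L_{\rho_{n,r}}-L_r\,|\,\Fc_r]=(w-H_{D_n}w)(\bar X_r)\le1/n.
\]
Fix $n$ and $r$, and consider the continuous martingale $N_s=\E[L_{\rho_{n,r}}|\Fc_s]$. Let $s\ge r$ be rational. On the event $\{s\le\rho_{n,r},\,L_s=0\}\in\Fc_s$ we have $\rho_{n,r}=\rho_{n,s}$, so $N_s\le1/n$ there. Letting $s\uparrow\zeta$, we get $N_\zeta\le1/n$ on $\{r<\zeta\le\rho_{n,r}\}$. This event belongs to $\Fc_\zeta$, and $L_\zeta\le L_{\rho_{n,r}}$ on it. Consequently, almost surely, for all $n$ and all rational $r$,
\begin{equation}\label{Preempt}
r<\zeta\le\rho_{n,r}\quad\Longrightarrow\quad L_\zeta\le1/n.
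\end{equation}
Now take a path with $L_\zeta>0$, so that $\zeta>t$. Choose $n$ with $L_\zeta>1/n$, and a rational $r\in(t,\zeta)$ such that $Q_s-s\le1/n$ on $[r,\zeta]$. By \eqref{Preempt}, $\rho_{n,r}<\zeta$. At time $\rho_{n,r}$ the path is in $D_n$, and by \eqref{DeltaQ} it is also in $\{\delta\le1/n\}$. Hence $\tau\le\rho_{n,r}<\zeta$.

This proves $J(t,x,\tau_{D^*}^{t,x})=v(t,x)$ for all $(t,x)$. The strong Markov property at $\theta$ gives ii).
\end{proof}

\head{Dynamic programming principle} The region $D_\eps$ is also nearly optimal in the dynamic programming principle, whatever the intermediate time.

\begin{Corollary}
Let $(t,x)\in E$ and $\rho\in\Tc_{t,T}$. For $\tau\in\Tc_{t,T}$, set
\[
\Lambda(\tau)=\E\bigg[\int_t^{\tau\wedge\rho}f(\bar X_s^{t,x})\,ds+g(\bar X_\tau^{t,x})\one_{\{\tau<\rho\}}+v(\bar X_\rho^{t,x})\one_{\{\tau\ge\rho\}}\bigg].
\]
Then $v(t,x)=\sup_{\tau\in\Tc_{t,T}}\Lambda(\tau)\le\Lambda(\tau^{t,x}_{D_\eps})+\eps$.
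\end{Corollary}

\begin{proof}
From $g\le v=p+w$, \eqref{pMart} and \eqref{Super}, we get $\Lambda(\tau)\le v(t,x)$. Next apply \eqref{Upper} to the initial condition $(\rho,X_\rho^{t,x})$ and the stopping time $\tau\vee\rho$. With the flow property, this gives $\Lambda(\tau)\ge J(t,x,\tau)$. Theorem \ref{T:Main} concludes the proof.
\end{proof}

\section{Approximation result for entrance times}\label{S:Approx}

\noindent\textbf{Framework.} Now let $E$ be any locally compact Hausdorff space with a countable base. Let $(Z,(\P_z)_{z\in E})$ be a Hunt process on $E$, that is, a normal, c\`adl\`ag, quasi-left-continuous strong Markov process \cite[Section I.9]{BG}. We assume that its lifetime is infinite and that its semigroup $(P_s)$ is Borel. The resolvent is $U_\alpha=\int_0^\infty e^{-\alpha s}P_s\,ds$. Any function of the process is set to $0$ at time $\infty$.

A \emph{realization} is a c\`adl\`ag process $Y$, adapted to a filtration $(\Gc_s)$ satisfying the usual conditions, such that for each finite stopping time $\theta$ the conditional law of $Y_{\theta+\cdot}$ given $\Gc_\theta$ is the law of $Z$ under $\P_{Y_\theta}$. The process $Z$ under $\P_z$ is one example.

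Nearly Borel sets are defined as in Section \ref{S:Problem}. For such a set $B$, let
\begin{gather*}
\tau_B=\inf\{s\ge0:Z_s\in B\},\qquad\tau_B^+=\inf\{s>0:Z_s\in B\},\\
e_B(z)=\E_z[e^{-\tau_B}],\qquad\varphi_B(z)=\E_z[e^{-\tau_B^+}],\qquad H_Bw(z)=\E_z[w(Z_{\tau_B})].
\end{gather*}
A point $z$ is \emph{regular} for $B$ if $\varphi_B(z)=1$. We call a set \emph{finely closed} if it is nearly Borel and contains its regular points. A universally measurable function $u\ge0$ is \emph{$\alpha$-excessive} if $e^{-\alpha s}P_su\uparrow u$ as $s\downarrow0$. It is \emph{excessive} if this holds with $\alpha=0$, in which case it is also $1$-excessive. We use the following classical facts \cite[Chapter I and Section II.2]{BG}.

\begin{enumerate}[(H1)]
\item The times $\tau_B,\tau_B^+$ are stopping times, and $\P_z(\tau_B^+=0)\in\{0,1\}$. If $B$ is finely closed, the process is a.s. in $B$ at each of these times when it is finite. If $\tau$ is a stopping time of $Z$ and $w\ge0$ is universally measurable, so is $z\mapsto\E_z[w(Z_\tau)]$.
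\item (Hunt's theorem.) For each nearly Borel $B$ and each $z$, there are compact sets $K_n\subset B$ with $\tau_{K_n}\downarrow\tau_B$, $\P_z$-a.s.
\item The function $\varphi_B$ is $1$-excessive. Every $1$-excessive function $u$ is nearly Borel, $u(Z)$ is a.s. right-continuous, and $\alpha U_{\alpha+1}u\uparrow u$ as $\alpha\to\infty$.
\item If $w\ge0$ is universally measurable and $\alpha U_\alpha w\le w$ for all $\alpha>0$, then $\alpha U_\alpha w$ increases, as $\alpha\to\infty$, to an excessive function $\hat w\le w$.
\end{enumerate}

We record some consequences. A point regular for a finite union is regular for one of its members. Finely closed sets are stable under finite unions and countable intersections. They include the closed sets and the sets $\{u\le c\}$ with $u$ $1$-excessive. If $B_n\uparrow B$, then $e_{B_n}\uparrow e_B$ and $\varphi_{B_n}\uparrow\varphi_B$. In (H4), every $1$-excessive minorant of $w$ lies below $\hat w$. Finally, for nearly Borel sets $B,B'$,
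\begin{equation}\label{Domination}
e_{B'}\ge\lambda\ \text{ on }B\quad\Longrightarrow\quad e_{B'}\ge\lambda e_B\ \text{ on }E.
\end{equation}
Indeed, for compact $K\subset B$ the strong Markov property gives $e_{B'}(z)\ge\E_z[e^{-\tau_K}e_{B'}(Z_{\tau_K})]\ge\lambda e_K(z)$, and (H2) applies.

\head{Uniform approximation} We can now state the approximation result. Every Borel set $A$ is covered by it, with $u=0$ and $\gamma=\one_A-1$. The more general form is needed in Theorem \ref{T:Optimal}.

\begin{Theorem}\label{T:Approx}
Let $A=\{u\le\gamma\}$, where $u$ is $1$-excessive and $\gamma\colon E\to\R$ is Borel. For every $\lambda\in(0,1)$ there is a finely closed set $F\subset A$ such that
\[
e_F(z)\ge\lambda\,e_A(z)\qquad\text{for all }z\in E.
\]
In particular, there is an increasing sequence of finely closed sets $F_n\subset A$ such that $\tau_{F_n}\downarrow\tau_A$ a.s. under every initial law.
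\end{Theorem}

\noindent One cannot require $F$ to be closed, since $F=A$ is forced for the constant process. The proof uses the tree argument of Choquet's capacitability theorem. Before running it we prune the tree, independently of $z$, by a rule reminiscent of the leftmost branch in the Jankov--von Neumann theorem (see \cite{Kechris} for both). The pruned sets belong to the class $\Cc$ of finite unions of sets of the form
\begin{equation}\label{ClassC}
C\cap\{u_1\le c_1\}\cap\dots\cap\{u_j\le c_j\},
\end{equation}
where $C$ is closed, the $u_i$ are $1$-excessive, and $c_i\in(-\infty,\infty]$. Such sets are finely closed, and they behave like compact sets in the following respect.

\begin{Lemma}\label{L:Down}
If $W_k\in\Cc$ and $W_k\downarrow W_\infty$, then $e_{W_k}\downarrow e_{W_\infty}$.
\end{Lemma}

\begin{proof}
Fix $z$, and let $\tau_k=\tau_{W_k}$ and $\tau=\lim_k\tau_k$. It suffices to show that $Z_\tau\in W_\infty$ a.s. on $\{\tau<\infty\}$. On this event $Z_{\tau_k}\to Z_\tau$, by quasi-left-continuity. We claim that, for every $1$-excessive $u$,
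\begin{equation}\label{LeftLsc}
u(Z_\tau)\le\liminf_ku(Z_{\tau_k})\qquad\text{a.s. on }\{\tau<\infty\}.
\end{equation}
To prove this we may replace $u,\tau_k,\tau$ by their minima with a constant. Optional sampling then gives
\[
e^{-\tau_k}u(Z_{\tau_k})\ge\E_z\big[e^{-\tau}u(Z_\tau)\,\big|\,\Gc_{\tau_k}\big],
\]
where $(\Gc_s)$ is the augmented filtration of $Z$. The pair $(\tau,Z_\tau)=\lim_k(\tau_k,Z_{\tau_k})$ is measurable with respect to $\bigvee_k\Gc_{\tau_k}$. So the right-hand side converges a.s. to $e^{-\tau}u(Z_\tau)$, which proves \eqref{LeftLsc}.

Fix $j$. On $\{\tau<\infty\}$ we have $Z_{\tau_k}\in W_j$ for all $k\ge j$. One of the sets \eqref{ClassC} making up $W_j$ therefore contains $Z_{\tau_k}$ for infinitely many $k$. By \eqref{LeftLsc} and $Z_{\tau_k}\to Z_\tau$, it contains $Z_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Approx}]
We write $a$ for a finite sequence of positive integers, $|a|$ for its length, and $an$ for $a$ followed by $n$. For $\mathbf a\in\N^\N$, its first $k$ terms form $\mathbf a|k$. Fix numbers $\lambda_k\in(0,1)$ with $\prod_{k\ge0}\lambda_k\ge\lambda$. There are four steps.

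\step1 \emph{A tree of subsets of $A$.} Every Borel subset of a Polish space is the image of a closed subset of $\N^\N$ under a continuous injection, and such injections map Borel sets to Borel sets \cite[Theorems 13.7 and 15.1]{Kechris}. Apply this to the graph of $\gamma$. We obtain a closed set $\Pi\subset\N^\N$ and a continuous bijection $\pi\colon\Pi\to E$ such that $\gamma\circ\pi$ is continuous.

Let $E_a$ be the image under $\pi$ of the elements of $\Pi$ which extend $a$. It is Borel, and it is the disjoint union of the sets $E_{an}$. Put
\[
A_a=A\cap E_a,\qquad C_a=\overline{E_a}\cap\Big\{u\le\sup_{E_a}\gamma\Big\},
\]
with $C_a=\emptyset$ if $E_a=\emptyset$. Then $A_a\subset C_a\in\Cc$ and $C_{an}\subset C_a$. Moreover,
\begin{equation}\label{Branch}
\bigcap_kC_{\mathbf a|k}=\bigcap_kA_{\mathbf a|k}\qquad\text{for every }\mathbf a\in\N^\N.
\end{equation}
Indeed, let $z$ belong to the left-hand side. All the sets $E_{\mathbf a|k}$ are then nonempty, so $\mathbf a\in\Pi$ because $\Pi$ is closed. The continuity of $\pi$ and of $\gamma\circ\pi$ gives $z=\pi(\mathbf a)$ and $u(z)\le\gamma(z)$.

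\step2 \emph{Pruning.} We define sets $G_a\in\Cc$ and nearly Borel sets $B_a=A_a\cap G_a$ by recursion on the length and then on the last term. Let $G_\emptyset=E$ and
\begin{equation}\label{Pruning}
G_{an}=G_a\cap\big\{\varphi_{B_{a1}\cup\dots\cup B_{a(n-1)}}\le\lambda_{|a|}\big\}.
\end{equation}
In words, a point is discarded if the earlier children of the same node are reached quickly from it. Note that $B_\emptyset=A$ and $B_{an}\subset B_a$. We claim that
\begin{equation}\label{OneLevel}
e_{\bigcup_nB_{an}}\ge\lambda_{|a|}\qquad\text{on }B_a.
\end{equation}
A point $z\in B_a$ lies in $A_{an}\cap G_a$ for some $n$. If $z\in G_{an}$, the left-hand side equals $1$ at $z$. Otherwise it exceeds $\lambda_{|a|}$, by \eqref{Pruning}. This proves \eqref{OneLevel}. We define the nearly Borel set
\[
F=\bigcap_{k\ge0}\ \bigcup_{|a|=k}B_a\ \subset A.
\]
By \eqref{Branch},
\begin{equation}\label{BranchF}
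\bigcap_k\big(C_{\mathbf a|k}\cap G_{\mathbf a|k}\big)\subset F\qquad\text{for every }\mathbf a\in\N^\N.
\end{equation}

\step3 \emph{$F$ is finely closed.} Suppose that $z$ is regular for $F\cap B_a$. We show that it is regular for some $F\cap B_{an}$. Sets of the same level are disjoint, so $F\cap B_a\subset\bigcup_nB_{an}$. Hence $\varphi_{B_{a1}\cup\dots\cup B_{aj}}(z)\uparrow1$ as $j\to\infty$. Choose $j$ such that this number exceeds $\lambda_{|a|}$. By (H3), the path started at $z$ stays for a positive time in $\{\varphi_{B_{a1}\cup\dots\cup B_{aj}}>\lambda_{|a|}\}$. By \eqref{Pruning}, this set is disjoint from every $B_{an}$ with $n>j$. So $z$ is regular for $\bigcup_{n\le j}(F\cap B_{an})$, and therefore for one of these sets.

Now let $z$ be regular for $F=F\cap B_\emptyset$. By induction there is $\mathbf a\in\N^\N$ such that $z$ is regular for every $B_{\mathbf a|k}$. The set $C_{\mathbf a|k}\cap G_{\mathbf a|k}$ is finely closed and contains $B_{\mathbf a|k}$, so it contains $z$. By \eqref{BranchF}, $z\in F$.

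\step4 \emph{$e_F\ge\lambda e_A$.} Fix $z$ and $c$ with $0<c<e_A(z)$. We construct finite sets $\Sigma_k$ of sequences of length $k$ such that $V_k=\bigcup_{a\in\Sigma_k}B_a$ satisfies
\begin{equation}\label{Vk}
e_{V_k}(z)>c\,\lambda_0\cdots\lambda_{k-1}.
\end{equation}
Start with $\Sigma_0=\{\emptyset\}$. Given $\Sigma_k$, let $V'=\bigcup_{a\in\Sigma_k}\bigcup_nB_{an}$. By \eqref{OneLevel} and \eqref{Domination}, $e_{V'}\ge\lambda_ke_{V_k}$. So $\Sigma_{k+1}=\{an:a\in\Sigma_k,\ n\le j\}$ satisfies \eqref{Vk} at level $k+1$ if $j$ is large.

The sets $W_k=\bigcup_{a\in\Sigma_k}(C_a\cap G_a)$ belong to $\Cc$, decrease, and contain $V_k$. If $y\in\bigcap_kW_k$, the sequences $a\in\bigcup_k\Sigma_k$ with $y\in C_a\cap G_a$ form an infinite, finitely branching tree. By K\"onig's lemma it has an infinite branch, so $y\in F$ by \eqref{BranchF}. Lemma \ref{L:Down} now gives
\[
e_F(z)\ge\lim_ke_{W_k}(z)\ge c\lambda.
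\]
Letting $c\uparrow e_A(z)$ proves the inequality. For the last assertion of the theorem, take finite unions of the sets obtained for $\lambda=1-1/n$, $n\ge2$.
\end{proof}

\head{The r\'eduite} Let $\Sc$ be the class of nearly Borel functions $w\colon E\to[0,\infty]$ such that, in every realization and for all stopping times $\theta\le\tau$,
\begin{equation}\label{Super}
\E[w(Y_\tau)\,|\,\Gc_\theta]\le w(Y_\theta).
\end{equation}
This convex cone is stable under finite minima and increasing limits. By (H3) and optional sampling, it contains the excessive functions, and in particular the nonnegative constants. For $w\in\Sc$, $c>0$ and $B$ nearly Borel,
\begin{equation}\label{Minorant}
w\ge c\ \text{ on }B\quad\Longrightarrow\quad w\ge c\,e_B\ \text{ and }\ \hat w\ge c\,\varphi_B.
\end{equation}
Indeed, $w\ge H_Kw\ge c\,e_K$ for compact $K\subset B$, so the first inequality follows from (H2). The second holds because $c\,\varphi_B$ is a $1$-excessive minorant of $w$.

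The following lemma is essentially known \cite{Mertens,ELM}. We include a proof in order to have it for all realizations.

\begin{Lemma}\label{L:Reduite}
Every nearly Borel function $h\ge0$ has a smallest majorant $Rh$ in $\Sc$, called its r\'eduite, and $Rh=h\vee\widehat{Rh}$.
\end{Lemma}

\begin{proof}
For rational $q>0$, let $B_q=\{h>q\}$. For $j\ge2$, the set $B_q\cap\{\varphi_{B_q}\le1-1/j\}$ has no regular point. By (H1) and the strong Markov property, its iterated hitting times $T_i$ satisfy $\E_z[e^{-T_{i+1}}]\le(1-1/j)\,\E_z[e^{-T_i}]$. So it is a.s. visited only finitely often in bounded time intervals. Enumerate these sets as $S_1,S_2,\dots$, and let $\rho_n=\tau^+_{S_1\cup\dots\cup S_n}\wedge\frac1n$. Define
\[
w_0=\sup_qq\,e_{B_q},\qquad w_{k+1}=w_k\vee\sup_{\alpha\in\Q,\,\alpha>0}\alpha U_\alpha w_k\vee\sup_n\E_\cdot[w_k(Z_{\rho_n})],\qquad w=\sup_kw_k.
\]
Then $w\ge h$ is universally measurable, and $\E_\cdot[w(Z_{\rho_n})]\le w$. Also $\alpha U_\alpha w\le w$ for rational $\alpha$, hence for all $\alpha>0$ by Fatou's lemma. By \eqref{Minorant} and induction, every majorant of $h$ in $\Sc$ lies above $w$. It is therefore enough to show that the nearly Borel function $w^*=h\vee\hat w\le w$ belongs to $\Sc$. Since $\hat w\ge q\varphi_{B_q}$ for all $q$, we have $\{h>\hat w\}\subset\bigcup_nS_n$.

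Take a realization and stopping times $\theta\le\tau$. For fixed $n$, let $\theta_0=\theta$ and
\[
\theta_{i+1}=(\theta_i+1/n)\wedge\inf\{s>\theta_i:Y_s\in S_1\cup\dots\cup S_n\}.
\]
Then $\theta_i\to\infty$, and $(w(Y_{\theta_i}))_i$ is a nonnegative supermartingale, possibly with infinite values. Let $\tau_n$ be the first $\theta_i$ which is at least $\tau$, with $\tau_n=\infty$ if $\tau=\infty$. Optional sampling gives $\E[w(Y_{\tau_n})|\Gc_\theta]\le w(Y_\theta)$. We have $\tau\le\tau_n\le\tau+1/n$. If $Y_\tau\in\bigcup_nS_n$, then $\tau_n=\tau$ for large $n$. Otherwise $w^*(Y_\tau)=\hat w(Y_\tau)=\lim_n\hat w(Y_{\tau_n})$. In both cases $w^*(Y_\tau)\le\liminf_nw(Y_{\tau_n})$, so
\[
\E[w^*(Y_\tau)\,|\,\Gc_\theta]\le w(Y_\theta).
\]
Apply this to the pair $\theta+s$ and $\tau\vee(\theta+s)$. For $0<s\le r$ we get
\[
\E\big[w^*(Y_\tau)\one_{\{\tau\ge\theta+r\}}\,\big|\,\Gc_\theta\big]\le P_sw(Y_\theta).
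\]
Integrate over $s\in(0,r)$ against $\alpha e^{-\alpha s}ds$, let $\alpha\to\infty$, and then let $r\downarrow0$. The result is
\[
\E\big[w^*(Y_\tau)\one_{\{\tau>\theta\}}\,\big|\,\Gc_\theta\big]\le\hat w(Y_\theta)\le w^*(Y_\theta).
\]
As $\{\tau>\theta\}\in\Gc_\theta$, this proves \eqref{Super} for $w^*$.
\end{proof}

\head{Uniformly nearly optimal regions} Call a nearly Borel function $h\colon E\to[0,\infty)$ \emph{tame} if there are numbers $q_n>0$ and finely closed sets $F_n$ such that
\begin{equation}\label{Tame}
h_\circ:=\sup_nq_n\one_{F_n}\le h\le Rh_\circ.
\end{equation}
In that case $Rh_\circ=Rh$. Theorem \ref{T:Approx} enters through the next lemma.

\begin{Lemma}\label{L:Tame}
The following functions are tame:
\begin{enumerate}[\upshape i)]
\item $\gamma\one_{\{u\le\gamma\}}$, for $\gamma\colon E\to[0,\infty)$ Borel and $u$ excessive; in particular, every finite nonnegative Borel function;
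\item every nearly Borel $h\colon E\to[0,\infty)$ such that $h(Z)$ is a.s. right-continuous;
\item the maximum of two tame functions.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $h$ be as in i), and let $q>0$ be rational. Then $\{h>q\}=\{u\le\gamma_q\}$, where $\gamma_q=\gamma$ on $\{\gamma>q\}$ and $\gamma_q=-1$ elsewhere. For $j\ge2$, Theorem \ref{T:Approx} gives a finely closed set $F_{q,j}\subset\{h>q\}$ with $e_{F_{q,j}}\ge1-1/j$ on $\{h>q\}$. Let $h_\circ=\sup_{q,j}q\one_{F_{q,j}}$. By \eqref{Minorant}, $Rh_\circ\ge q$ on $\{h>q\}$ for every $q$, which gives \eqref{Tame}. For ii), use the finely closed sets $\{h\ge q\}$. For iii), merge the two sequences.
\end{proof}

\begin{Theorem}\label{T:Hunt}
Let $h\colon E\to[0,\infty)$ be Borel, or more generally tame, and let $\eps\in(0,1)$.
\begin{enumerate}[\upshape i)]
\item In every realization and for every stopping time $\theta$,
\[
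Rh(Y_\theta)=\esssup_{\tau\ge\theta}\E[h(Y_\tau)\,|\,\Gc_\theta].
\]
In particular, $Rh(z)=\sup_\tau\E_z[h(Z_\tau)]$.
\item If $Rh$ is finite, there is a finely closed set $D\subset\{h>0\}$ with $H_Dh\ge(1-\eps)Rh$ on $E$.
\item If $h^*=\sup_sh(Z_s)$ is integrable under every $\P_z$, there is a finely closed set $D\subset\{h>0\}$ with $H_Dh\ge Rh-\eps\min\{1,Rh\}$ on $E$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In Steps 1--4 we assume that $Rh$ is finite, and we prove ii) and iii) together. Let $\lambda=1-\eps/2$ and
\[
\eta(y)=\lambda y\quad\text{in case ii)},\qquad\eta(y)=\max\{\lambda y,\,y-\eps/2\}\quad\text{in case iii)}.
\]
The function $\eta$ is a convex increasing bijection of $[0,\infty)$, and $\eta(y)<y$ for $y>0$. Its inverse is $y/\lambda$ or $\min\{y/\lambda,\,y+\eps/2\}$, so composition with $\eta^{-1}$ preserves $\Sc$. In both cases it suffices to find $D$ with $H_Dh\ge\eta(\eta(Rh))$.

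\step1 \emph{A smaller reward with almost the same r\'eduite.} Take $q_n,F_n$ as in \eqref{Tame}. Let $\ell_0=0$, write $u_n=\widehat{R\ell_n}$, and define recursively
\[
F_n'=F_n\cap\{u_{n-1}\le\eta(q_n)\},\qquad\ell_n=\ell_{n-1}\vee q_n\one_{F_n'}.
\]
The sets $F_n'$ are finely closed. Put $\ell=\sup_n\ell_n\le h$ and $w=R\ell\le Rh$. Since $\Sc$ is stable under increasing limits, $R\ell_n\uparrow w$. Exchanging two increasing limits in (H4), we get $u_n\uparrow\hat w$.

On $F_n'$ we have $w\ge q_n$, and on $F_n\setminus F_n'$ we have $w\ge u_{n-1}>\eta(q_n)$. So $\eta^{-1}(w)$ is a majorant of $h_\circ$ in $\Sc$, and
\begin{equation}\label{wLower}
w\ge\eta(Rh).
\end{equation}

\step2 \emph{For every $c>0$, the set $\{\ell>c\}$ is finely closed.} Let $z$ be regular for this set. By \eqref{Minorant}, $\hat w(z)\ge c>0$. We can therefore choose a number $\beta$ and an index $j$ such that
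\[
\eta(\beta)<u_j(z)\le\hat w(z)<\beta.
\]
By \eqref{Minorant} again, $z$ is not regular for $\{\ell>\beta\}$. Together with (H3), this shows that $\P_z$-a.s. the path lies in
\[
O=\{\ell\le\beta\}\cap\{u_j>\eta(\beta)\}
\]
at all small positive times. For $n>j$ we have $u_j\le u_{n-1}\le\eta(q_n)\le\eta(\ell)$ on $F_n'$, so $F_n'$ does not meet $O$. Hence $\ell=\ell_j$ on $O$, and $z$ is regular for $\{\ell_j>c\}$. This set is a finite union of sets $F_n'$, so it contains $z$.

\step3 \emph{The region.} For $\mu\in(0,1)$, define
\[
D=\{\ell>0\}\cap\{\ell\ge\eta(\hat w)\},\qquad D^\mu=\{\ell>0\}\cap\{\ell\ge\mu\hat w\}.
\]
Since $w=\ell\vee\hat w$, we have $\ell\ge\eta(w)$ on $D$ and $\ell\ge\mu w$ on $D^\mu$.

Let $z$ be regular for $D$. Then $\varphi_{\{\ell>c\}}(z)>0$ for some $c>0$, so $\hat w(z)>0$ by \eqref{Minorant}. For any $c$ with $0<c<\eta(\hat w(z))$, the right-continuity of $\hat w(Z)$ shows that $z$ is regular for $\{\ell>c\}$. Step 2 gives $\ell(z)>c$, and so $z\in D$. Thus $D$ is finely closed. The same argument applies to $D^\mu$.

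\step4 \emph{$H_Dw=w$.} We first treat $D^\mu$, by the argument of Maingueneau \cite{Maingueneau}; see also \cite{EK}. Let $w'=H_{D^\mu}w\le w$. Given stopping times $\theta\le\tau$ in a realization, let $\theta'\le\tau'$ be the entrance times into $D^\mu$ from $\theta$ and from $\tau$. Then
\[
\E[w'(Y_\tau)|\Gc_\theta]=\E[w(Y_{\tau'})|\Gc_\theta]\le\E[w(Y_{\theta'})|\Gc_\theta]=w'(Y_\theta).
\]
On $D^\mu$ we have $w'=w$. For $z\notin D^\mu$ we have $\tau_{D^\mu}>0$ a.s., so
\[
w'(z)\ge P_sw'(z)\ge\E_z\big[w(Z_{\tau_{D^\mu}})\one_{\{\tau_{D^\mu}\ge s\}}\big]\longrightarrow w'(z)\qquad\text{as }s\downarrow0.
\]
Hence $w'=\widehat{w'}$ outside $D^\mu$. It follows that $w'$ is nearly Borel, so $w'\in\Sc$.

The function $\mu w+(1-\mu)w'\in\Sc$ majorizes $\ell$, because it equals $w$ on $D^\mu$ and $\ell\le\mu w$ elsewhere. It therefore majorizes $w$. As $w$ is finite, $w'=w$. In case ii) this proves the claim, since $D=D^\lambda$.

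In case iii), let $\mu>\lambda$. On $D^\mu\setminus D$ we have $\mu w\le\ell<\eta(w)$, which forces $(1-\mu)w>\eps/2$. On this set, then,
\[
h\ge\mu w>c_\mu:=\frac{\mu\eps}{2(1-\mu)}.
\]
We split the expectation $w(z)=H_{D^\mu}w(z)$ according to whether $\tau_{D^\mu}\ge\tau_D$ or not, and obtain
\[
w(z)\le\E_z\big[w(Z_{\tau_{D^\mu}\vee\tau_D})\big]+\mu^{-1}\E_z\big[h^*\one_{\{h^*>c_\mu\}}\big].
\]
The first term is at most $H_Dw(z)$ by \eqref{Super}, and the second tends to $0$ as $\mu\uparrow1$. So $H_Dw=w$ in this case too.

Since $h\ge\eta(w)$ on $D$ and $\eta(0)=0$, (H1), Jensen's inequality and \eqref{wLower} give
\[
H_Dh\ \ge\ H_D\big(\eta(w)\big)\ \ge\ \eta(H_Dw)\ =\ \eta(w)\ \ge\ \eta(\eta(Rh)).
\]

\step5 \emph{Proof of i).} We no longer assume that $Rh$ is finite. The essential supremum is at most $Rh(Y_\theta)$, by \eqref{Super}. Conversely, the functions $h_n=\max_{k\le n}q_k\one_{F_k}\le h$ are tame and bounded, so ii) applies to them. Using the entrance times from $\theta$ into the resulting sets, we see that the essential supremum is at least $Rh_n(Y_\theta)$ for every $n$. Since $Rh_n\uparrow Rh_\circ=Rh$, this proves i).

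Finally, i) gives $Rh(z)\le\E_z[h^*]$. So the finiteness assumed in Steps 1--4 is automatic in case iii).
\end{proof}

\end{document}
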